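# A Share Auction for Orthogonal Amplify-and-Forward Networks with an Efficient Equilibrium at Low Prices and Any SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power auction of Huang, Han, Chiang and Poor sells relay power at a linear price. Their efficiency theorem assumes one relay, low SNR, a regular network and continuous demand at a threshold price, and it concerns a reduced power budget. We remove all of these restrictions by changing what happens when a relay is oversubscribed. Each user still submits one number per relay. In their orthogonal amplify-and-forward model, with any number of relays and any SNR, the modified auction has a pure Nash equilibrium at all positive prices. At all sufficiently small prices it has one that solves the non-convex sum-rate problem exactly. With one relay and a price above the threshold, it has the same equilibrium outcomes as the power auction. At lower prices inefficient equilibria may also exist. For one relay, we bound their loss under a break-even assumption and determine which payment rules in a standard family always support the optimum. We also give distributed updates that approach the set of equilibria, and a noisy variant that selects the best ones in the long-run, low-noise limit.

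## I. Introduction

A relay raises a user's SNR but takes up part of its channel time [1]. Cooperation therefore pays only beyond some minimum relay power. The user's rate increase is not concave in that power, and sharing a relay efficiently is a non-convex problem.

In [2], Huang, Han, Chiang and Poor adapt the share auctions of [3] to this problem. Their Theorems 4 and 5 treat the power auction with one relay, at low SNR and under a regularity condition. A unique Nash equilibrium (NE) exists above a threshold price, and none exists otherwise. If demand is continuous and nonzero at the threshold, a suitable price gives the efficient allocation of a slightly reduced budget. The journal version [4] develops the same auctions further. In [5], the authors allow several relays and show that an NE is efficient if every relay is fully used and every user uses every relay. In [6], price-taking users reach the optimum of a concave approximation of the rates. A linear price cannot work in general: in Section IV, every NE of the power auction at every price gives zero rate increase, although cooperation is beneficial.

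For concave utilities, efficient auctions with scalar bids are well understood. They include the proportional mechanisms of Maheswaran and Başar [7] and Yang and Hajek [8], and VCG mechanisms for one-parameter surrogate utilities [9], [10]. Recent work on the dynamics [11] and pricing [12] of such auctions also assumes concavity. In non-convex markets, supporting nonlinear prices can be computed by an operator who knows the cost functions [13].

We ask whether scalar bids can support the exact optimum of the relay problem, and how users can reach it. Our *surcharge auction* charges a linear price as long as the requests fit the budget. Under heavy demand, a user's payment is proportional to its bid times the sum of the other bids. This product payment belongs to the families of [7], [8], and we do not claim it as new. Our contribution is to show that it works without concavity in relay networks. The reason is that the rate increase is convex in the *reciprocals* of the relay powers. Unlike concavity, this property survives the choice between transmission modes.

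The main result is Theorem 2. An NE always exists, and at small prices there is an exactly efficient one. The proof constructs a best-response potential in the sense of Voorneveld [14], up to ties as in the pseudo-potentials of [15]. The potential is a dual of the welfare problem, of the kind introduced by Toland [16].

Section II describes the model. Section III presents the auction and its properties, Section IV gives two examples, and Section V concludes. The proofs are in the Appendix.

## II. System Model and Network Objectives

### A. System Model

We use the model of [2], [5]. There are $I$ source-destination pairs, called users, on orthogonal channels of bandwidth $W$. There are $K$ relays, and relay $k$ has power budget $P_k>0$. User $i$ has direct-link SNR $\gamma_i>0$ and SNR $a_{ik}>0$ at relay $k$. The gain from relay $k$ to its destination, divided by the noise power, is $g_{ik}>0$.

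Given relay powers $p\in\mathbb R_+^K$, a user that combines the signals from a set $S$ of relays obtains the rate
$$
R_{i,S}(p)=\frac{W}{1+|S|}\log_2\Big(1+\gamma_i+\sum_{k\in S}\frac{a_{ik}g_{ik}p_k}{1+a_{ik}+g_{ik}p_k}\Big).
$$
Its rate increase is
$$
v_i(p)=\max_S h_{i,S}(p),\qquad h_{i,S}=R_{i,S}-R_{i,\emptyset}. \tag{1}
$$
Some maximizing $S$ lies in the support of $p$, since dropping a silent relay raises the rate.

For $K=1$ we omit the relay index and write $v_i=\max\{h_i,0\}$. Here $h_i$ is increasing and strictly concave, with $h_i(0)<0$. This is the function $\triangle R_i$ of [2]. For $K>1$, [5] requires $S$ to be empty or the whole support of $p$. The optimal value and the best responses are the same under both conventions, because a user saves money by giving up power that it does not use.

We write $w=W/(2\ln2)$ and $t^+=\max\{t,0\}$, and we set $0/0=0$ and $t/0=\infty$ for $t>0$.

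### B. Network Objectives

Let $x_{ik}$ be the power that relay $k$ gives user $i$. The feasible set is
$$
\mathcal X=\Big\{x\ge0:\ \sum_i x_{ik}\le P_k\ \text{ for all }k\Big\}.
$$
An allocation is *efficient* if it attains
$$
V^*=\max_{x\in\mathcal X}V(x),\qquad V(x)=\sum_i v_i(x_i).
$$
For prices $\pi_k>0$ we also consider the *net rate increase*
$$
N(x)=V(x)-\sum_k\pi_k\sum_i x_{ik}.
$$
A maximizer of $N$ maximizes $V$ among the allocations that use no more power at any relay. This is efficiency on a reduced feasible set, the notion obtained in [2].

## III. Share Auction

In the power auction of [2], the relay announces a reserve bid $\beta>0$ and a price $\pi$. User $i$ receives $x_i=Pb_i/(\beta+\sum_jb_j)$ and pays $\pi x_i$. We keep the scalar bids and proportional sharing, but read each bid as a request for power.

**Surcharge Auction**

- *Information:* Each user knows its own channels. Relay $k$ announces $P_k$ and a price $\pi_k>0$. The relays need no channel information.
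- *Bids:* User $i$ sends $b_{ik}\ge0$ to relay $k$. Put $B_k=\sum_jb_{jk}$ and $s_{ik}=B_k-b_{ik}$.
- *Allocation:* Requests are granted if they fit, and are scaled down otherwise:
$$
x_{ik}(b)=\frac{b_{ik}P_k}{\max\{P_k,B_k\}}. \tag{2}
$$
- *Payments:* User $i$ pays relay $k$
$$
C_{ik}=\begin{cases}\pi_kb_{ik},&B_k\le P_k,\\[2pt] \dfrac{\pi_k}{P_k}\Big[b_{ik}s_{ik}+\big((P_k-s_{ik})^+\big)^2\Big],&B_k>P_k.\end{cases} \tag{3}
$$

The payoff of user $i$ is $U_i(b)=v_i(x_i(b))-\sum_kC_{ik}$. An NE is a pure bidding profile at which no user gains by changing its own bid vector. Users take full account of the effect of their bids on (2) and (3).

Appendix A shows that $C_{ik}=\pi_kc_k(x_{ik};s_{ik})$, where
$$
c_k(q;s)=\int_0^q\max\Big\{1,\frac{s^2}{(P_k-u)^2}\Big\}\,du. \tag{4}
$$
Power that nobody else has requested thus costs $\pi_k$ per unit. Power taken from other users carries a surcharge.

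### A. Existence and Efficiency

We begin with the best responses. For $t,y\ge0$, let $e(t,y)=2t$ if $t\le y$, and $e(t,y)=t^2/y+y$ otherwise. Define
$$
\psi_i(b_i)=\inf_{p\in\mathbb R_+^K}\Big[v_i(p)+\sum_k\frac{\pi_kb_{ik}^2}{p_k}\Big], \tag{5}
$$
$$
\Phi(b)=\sum_i\psi_i(b_i)-\sum_k\pi_k\,e(B_k,P_k).
$$
User $i$ can evaluate $\psi_i$ from local information.

**Definition 1.** Given $p$, choose a set $S$ in the support of $p$ that attains (1). The vector with entries
$$
b_{ik}=p_k\sqrt{\partial_kh_{i,S}(p)/\pi_k}
$$
is a *tangent bid* at $p$. The bid of user $i$ is *sincere* in a profile $b$ if $x_i(b)$ attains the infimum in (5). An NE is sincere if all its bids are.

For one relay, a user served at an NE has $v_i(x_i)\ge C_i>0$, so $v_i=h_i$ near $x_i$. By the first-order condition in (5) and Lemma 2 in the Appendix, the NE is sincere exactly when
$$
h_i'(x_i)=\pi\max\{1,B/P\}^2\quad\text{for every served user } i. \tag{6}
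$$
By (4), this holds automatically unless one user receives the whole budget.

**Theorem 1.** *For every network and all positive prices, the following hold.*

*(a) The maximizers of $\Phi(\cdot,b_{-i})$ are exactly the sincere best responses of user $i$. One is obtained by maximizing $v_i(p)-\sum_k\pi_kc_k(p_k;s_{ik})$ over $0\le p_k\le P_k$ and submitting a tangent bid at the maximizer.*

*(b) Every profile $b$ satisfies $N(x(b))\ge\Phi(b)$.*

*(c) If $y\in\mathcal X$ and each $b_i$ is a tangent bid at $y_i$, then $\Phi(b)\ge N(y)$, with equality only if $x(b)=y$.*

Parts (b) and (c) show that $\Phi$ and $N$ have the same maximum, although the allocation problem is non-convex. This leads to the main result.

**Theorem 2.** *Consider a surcharge auction in any network of Section II, with any numbers of users and relays.*

*(a) For all positive prices, every maximizer of $N$ over $\mathcal X$ is the allocation of a sincere NE. In particular, there is an NE with*
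$$
V\ge V^*-\sum_k\pi_kP_k .
$$

*(b) There is a $\pi_0>0$, depending on the network, such that every maximizer of $N$ is efficient whenever all $\pi_k\in(0,\pi_0)$. At all such prices the auction has an NE with $V=V^*$.*

Unlike Theorem 5 of [2], this requires no low-SNR approximation, regularity or continuity of demand, and no power is held back. Unlike Theorem 4 of [5], it requires nothing about which users use which relays. Moreover, the prices need no tuning. The choice $\pi_k=\varepsilon/(KP_k)$ gives an NE within $\varepsilon$ of $V^*$ for all channels.

The same auction supports several standard fairness objectives.

**Corollary 1.** *Let $0\le\alpha\le2$ and $u_\alpha(R)=R^{1-\alpha}/(1-\alpha)$, with $u_1=\ln$. Theorems 1 and 2 remain true if, in both the payoffs and the objective, $h_{i,S}$ is replaced by $\omega_i[u_\alpha(R_{i,S})-u_\alpha(R_{i,\emptyset})]$ with weights $\omega_i>0$.*

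The case $\alpha=1$ is weighted proportional fairness. This differs from the fairness notion of the SNR auction in [2], which we do not study.

### B. Uniqueness and the Power Auction

Let $K=1$. The demand of user $i$ at a linear price is
$$
D_i(\pi)=\arg\max_{0\le p\le P}\,[v_i(p)-\pi p].
$$
Let $d_i(\pi)$ maximize $h_i(p)-\pi p$ on $[0,P]$, and let $\hat\pi_i=\max_{0<p\le P}h_i(p)/p$. Then $D_i(\pi)$ equals $\{d_i(\pi)\}$, $\{0,d_i(\pi)\}$ or $\{0\}$ according as $\pi$ is below, at or above $\hat\pi_i$. The threshold price is
$$
\pi_{th}=\inf\Big\{\pi>0:\ \sum_i\max D_i(\pi)<P\Big\}.
$$
It is positive when $V^*>0$, because some user then demands $P$ at small prices.

**Theorem 3.** *Let $K=1$. If $\pi>\pi_{th}$, the NEs of the surcharge auction are exactly the profiles in $\prod_iD_i(\pi)$. Their allocations and payments are those of the NEs of the power auction. The NE is unique unless $\pi$ equals some $\hat\pi_i$. If $0<\pi<\pi_{th}$, the power auction has no NE.*

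Ties are broken toward a zero bid in [2], and that convention gives uniqueness at the exceptional prices too. The surcharge auction therefore keeps the outcomes of [2] above the threshold and supplies equilibria below it.

### C. Other Equilibria and Other Payment Rules

Below the threshold, an NE can serve the wrong set of users. The resulting loss is small when users break even at a small fraction of the budget.

**Theorem 4.** *Let $K=1$ and $0<\theta<1$. Suppose that every user with $h_i(P)>0$ has $h_i(\theta^2P)\ge0$. Then every sincere NE with $B\ge P$ satisfies*
$$
V\ge\frac{(1-\theta)^2}{1+\theta}\,V^* .
$$
*The constant is best possible when $1/\theta$ is an integer.*

The condition $B\ge P$ holds at every NE once $\pi<\min_ih_i'(P)$ and $\pi P<\max_iv_i(P)$. The first inequality and (6) rule out $0<B<P$, and the second rules out $B=0$.

One might hope to remove the inefficient equilibria with a different surcharge. Normalize $P=1$. Let $f$ be continuous, equal to $1$ on $[0,1]$, and strictly increasing and unbounded on $[1,\infty)$. The *$f$-auction* uses the allocation (2) and charges
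$$
\pi\int_0^{x_i}f\Big(\frac{s_i}{1-u}\Big)\,du .
$$
For $s_i\ge1$, these are the payments of [7]. Our auction has $f(t)=t^2$ for $t\ge1$. As in (6), call an NE sincere if $h_i'(x_i)=\pi f(B)$ for all served users.

**Theorem 5.** *The following are equivalent.*

*(i) In every single-relay network and at every positive price, some maximizer of $N$ is an NE allocation of the $f$-auction.*

*(ii) $f(t)/t^2$ is nondecreasing on $[1,\infty)$.*

*When they hold, every sincere NE allocation of the surcharge auction is also one of the $f$-auction at the same price. If $f(t)=t^\alpha$ for $t\ge1$, with $0<\alpha<2$, then some three-user network has no efficient NE at any price.*

Among the rules in this family that always support the optimum, the quadratic rule thus has the smallest set of sincere equilibrium allocations.

### D. Distributed Best Response Updates

Let each relay broadcast its total bid $B_k$. At each time $t$, one user is chosen uniformly and independently of the past, and it switches to a sincere best response.

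**Theorem 6.** *(a) For every network, all positive prices and every initial profile, the distance from $b(t)$ to the set of sincere NEs tends to zero almost surely. Every iterate and every limit point satisfies $N\ge\Phi(b(0))$.*

*(b) Let $K=1$, and let $\pi>\pi_{th}$ differ from every $\hat\pi_i$. The unique NE is reached after two successive periods in each of which every user updates at least once.*

By Theorem 1(c), tangent bids at any feasible $y$ give a start with $\Phi(b(0))\ge N(y)$. The output of any allocation heuristic can therefore be driven toward equilibrium with no loss of net rate increase. With one relay, a good start needs only the demands at the threshold price.

**Theorem 7.** *Let $K=1$, $V^*>0$ and $\lambda=\pi_{th}$. Suppose that $P\notin D_i(\lambda)$ for all $i$. Let $\rho<1$ be the largest share $d_i(\lambda)/P$ among users with $\hat\pi_i=\lambda$, and let $\rho=0$ if there are none. Then there is a $y\in\prod_iD_i(\lambda)$ with $|\sum_iy_i-P|\le\rho P/2$. For any $\pi>0$, start the updates at $b_i(0)=y_i\sqrt{\lambda/\pi}$. Every iterate and every limit point then satisfies*
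$$
V\ge(1-\rho^2/4)\,V^*-\pi P .
$$

The factor exceeds $3/4$, and it exceeds $95\%$ when $\rho\le0.44$. The continuity assumption of [2] corresponds to $\rho=0$.

To select a global optimum in a general network, we use Gibbs sampling [17]. Restrict each $b_{ik}$ to $[0,\sqrt{wP_k/\pi_k}]$ and fix a noise level $T>0$. The chosen user now draws its bid from the density proportional to
$$
\exp\Big\{\frac1T\Big[\psi_i(b_i)-\sum_k\pi_k\,e(b_{ik}+s_{ik},P_k)\Big]\Big\}.
$$
This rule uses only local information and the broadcast totals.

**Theorem 8.** *For every network, all positive prices and every open set $O$ containing the maximizers of $\Phi$,*
$$
\lim_{T\downarrow0}\lim_{t\to\infty}\Pr[b(t)\in O]=1 .
$$
*These maximizers are NEs whose allocations maximize $N$. They are efficient at the prices of Theorem 2(b).*

We claim no polynomial bound on the time that this selection takes.

## IV. Numerical Examples

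Both examples have one relay with $P=1$. At an NE of the power auction, a served user has $x_i<1$ and $h_i'(x_i)=\pi$. Its payoff is then $h_i(x_i)-x_ih_i'(x_i)$, which increases with $x_i$ and must be nonnegative.

First let all users have $(\gamma,a,g)=(1,5,5)$. Then $h(1)=w\ln(47/44)>0$, so $V^*>0$. However, $h'(1)=150w/517>h(1)$. The power auction therefore serves nobody at any NE, whatever the price and however ties are broken. By Theorem 2, the surcharge auction has an efficient NE at small prices.

Next let $I\ge2$ users have $(\gamma,a,g)=(1,7,12)$, so that
$$
h(p)=w\ln\Big(\frac12+\frac{21p}{4(2+3p)}\Big).
$$
A user breaks even at $p=4/15$, so at most three can benefit. By concavity, the served users should share equally.

| Users served | Total rate increase |
|---|---|
| 1 | $w\ln(31/20)\approx0.438w$ |
| 2 | $2w\ln(5/4)\approx0.446w$ |
| 3 | $3w\ln(13/12)\approx0.240w$ |

The optimum gives two users half of the budget each. A linear price supporting it would have to be $h'(1/2)=24w/35$. Each served user would then pay about $0.343w$ for a gain of about $0.223w$. In fact every positive demand exceeds $1/2$. So the power auction serves at most one user, and does so only at the single price $\hat\pi$.

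Now run the surcharge auction at $\pi=6w/35$. This is below both $V^*$ and $h'(1)=42w/155$, so the efficient allocation maximizes $N$. Its tangent bids $(1,1,0,\dots,0)$ form an NE in which each served user pays about $0.171w$. Any pair of users can be served. For $I\ge3$, no auction that treats identical users alike can have a unique NE here that is also efficient.

## V. Conclusions

The efficiency theorem for the power auction needs extra assumptions because its payments are linear. With a quadratic surcharge on oversubscribed relays, scalar bids support the exact optimum at small prices, for any SNR and any number of orthogonal amplify-and-forward relays. For one relay, the outcomes above the threshold price are unchanged, and the exponent two cannot be lowered within the family of Section III-C. Inefficient equilibria can remain. Theorems 4, 7 and 8 give conditions and procedures that limit or avoid their loss.

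## Appendix

### A. Preliminary Lemmas

The first lemma is related to the convexity of Gaussian mutual information in the noise covariance [18].

**Lemma 1.** *In the variables $z_k=1/p_k$, $k\in S$, the function $1/R_{i,S}$ is concave, and hence $h_{i,S}$ is convex. Thus, for $p$ and $q$ positive on $S$,*
$$
h_{i,S}(q)\ge h_{i,S}(p)-\sum_{k\in S}p_k^2\,\partial_kh_{i,S}(p)\Big(\frac1{q_k}-\frac1{p_k}\Big). \tag{7}
$$

*Proof.* Let $\mathcal H$ be the class of positive functions of $z$ with concave reciprocal. It is closed under positive multiples and under finite positive pointwise limits. It is also closed under sums, because $(u,u')\mapsto uu'/(u+u')$ is concave and nondecreasing on the positive quadrant. Hence $\mathcal H$ contains
$$
Y(z)=\gamma_i+\sum_{k\in S}\frac{a_{ik}g_{ik}}{(1+a_{ik})z_k+g_{ik}} .
$$
It also contains $1/(t+1/Y)$ for $t\ge0$. By Riemann sums, it contains $\ln(1+Y)=\int_0^1dt/(t+1/Y)$, and so it contains $R_{i,S}$. The reciprocal of a positive concave function is convex, and (7) is the tangent inequality in $z$. ∎

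**Lemma 2.** *A tangent bid $b_i$ at $p$ satisfies $\psi_i(b_i)=v_i(p)+\sum_k\pi_kb_{ik}^2/p_k$. The function $\Phi$ is continuous and has compact superlevel sets.*

*Proof.* The tangent bid is positive exactly on $S$. If $q$ vanishes somewhere on $S$, the expression in (5) is infinite at $q$. Otherwise, $v_i\ge h_{i,S}$ and (7) show that its value at $q$ is at least its value at $p$. This proves the first claim.

The function $v_i$ is nonnegative and bounded, and it is $L$-Lipschitz in each coordinate for some $L$. Letting $p\to\infty$ in (5) gives $0\le\psi_i\le\sup v_i$. Also, $\psi_i$ is nondecreasing. Since $(b+t)^2/(p+q)\le b^2/p+t^2/q$, increasing $b_{ik}$ by $t$ increases $\psi_i$ by at most
$$
\inf_{q>0}\,(Lq+\pi_kt^2/q)=2t\sqrt{\pi_kL}.
$$
So $\Phi$ is continuous. Finally, $e(t,P_k)\ge2t$ gives $\Phi(b)\to-\infty$ as $\|b\|\to\infty$. ∎

**Lemma 3.** *For $t_1,\dots,t_n\ge0$ with sum $t$, and for $y\ge0$,*
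$$
\min_{q\ge0,\ \sum_jq_j\le y}\ \sum_j\Big(\frac{t_j^2}{q_j}+q_j\Big)=e(t,y). \tag{8}
$$
*If $y>0$, the only minimizer is $q_j=t_jy/\max\{y,t\}$. Consequently, for $b,s\ge0$ and $0\le q\le P$,*
$$
\frac{b^2}{q}+q+e(s,P-q)\ge e(b+s,P), \tag{9}
$$
*with equality at $q=bP/\max\{P,b+s\}$.*

*Proof.* The cases $t=0$ and $y=0$ are immediate. Otherwise put $Q=\sum_jq_j$. By the Cauchy–Schwarz inequality, the sum is at least $t^2/Q+Q$, with equality exactly when $q$ is proportional to $(t_j)$. On $(0,y]$, this bound has the unique minimizer $Q=\min\{t,y\}$. For (9), take $n=2$ and minimize first over the second coordinate. ∎

Differentiating in $q$ shows that (4) can be written as
$$
c_k(q;s)=q+e(s,P_k-q)-e(s,P_k). \tag{10}
$$
We check that this gives the payment (3), dropping indices.

- If $B\le P$, the integrand in (4) equals $1$ up to $x=b$, so $c=b$.
- If $B>P$ and $s=0$, then $x=P$ and $c=P$.
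- If $B>P$ and $s>0$, then $P-x=Ps/B<s$. So (10) equals $P+sB/P-e(s,P)=[bs+((P-s)^+)^2]/P$.

By varying its bid, a user can obtain any power in $[0,P)$. It can obtain $P$ exactly when $s=0$, and $c(P;s)=\infty$ otherwise. Choosing a best response therefore amounts to the maximization in Theorem 1(a).

### B. Proof of Theorem 1

Write $x=x(b)$ and define
$$
r_i(b)=v_i(x_i)+\sum_k\frac{\pi_kb_{ik}^2}{x_{ik}}-\psi_i(b_i)\ \ge\ 0 .
$$
The bid of user $i$ is sincere exactly when $r_i(b)=0$.

(a) Put $Q_i=\sum_k\pi_ke(s_{ik},P_k)-\sum_{j\ne i}\psi_j(b_j)$, which does not depend on $b_i$. By (10) and the equality case of (9),
$$
U_i(b)=\Phi(b)+r_i(b)+Q_i. \tag{11}
$$
Let $p$ be any power vector that user $i$ can obtain, and let $\hat b_i$ be a tangent bid at $p$. Lemma 2, (9) and (10) give
$$
\begin{aligned}
\Phi(\hat b_i,b_{-i})+Q_i&=v_i(p)+\sum_k\pi_k\Big[\frac{\hat b_{ik}^2}{p_k}-e(\hat b_{ik}+s_{ik},P_k)+e(s_{ik},P_k)\Big]\\
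&\ge v_i(p)-\sum_k\pi_kc_k(p_k;s_{ik}).
\end{aligned} \tag{12}
$$
Together, (11) and (12) imply $\sup_{b_i}U_i=\max_{b_i}\Phi+Q_i$. By (11), a bid therefore maximizes $\Phi$ exactly when it maximizes $U_i$ and has $r_i=0$. Taking an optimal $p$ in (12) proves the last assertion.

(b) The allocation (2) is the minimizer in (8) at each relay. Hence $N(x(b))=\Phi(b)+\sum_ir_i(b)$.

(c) By Lemma 2,
$$
\Phi(b)-N(y)=\sum_k\pi_k\Big[\sum_i\Big(\frac{b_{ik}^2}{y_{ik}}+y_{ik}\Big)-e(B_k,P_k)\Big].
$$
By Lemma 3 each bracket is nonnegative, and all of them vanish only if $y=x(b)$. ∎

### C. Proofs of Theorem 2 and Corollary 1

(a) The continuous function $N$ has a maximizer on $\mathcal X$. Let $y$ be any maximizer, and let $b$ consist of tangent bids at $y$. By Theorem 1(b) and (c),
$$
N(y)\ge N(x(b))\ge\Phi(b)\ge N(y).
$$
Equality holds throughout, so $x(b)=y$. Every profile $b'$ satisfies $\Phi(b')\le N(x(b'))\le N(y)$, so $b$ maximizes $\Phi$. By Theorem 1(a), it is a sincere NE. If $x^*$ is efficient, then
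$$
V(y)\ge N(y)\ge N(x^*)\ge V^*-\sum_k\pi_kP_k .
$$

(b) Let $m>0$ be a lower bound for all the derivatives $\partial_kh_{i,S}$ with $k\in S$ on the box $\prod_k[0,P_k]$. Suppose that every $\pi_k<m$, and let $y$ maximize $N$.

The whole support of $y_i$ attains (1), since otherwise withdrawing unused power would raise $N$. It follows that each relay spends either nothing or its whole budget. Otherwise it could raise $N$ by giving more power to a user that it already serves.

Let $A$ be the set of relays used by $y$. Let $V_A$ be the maximum of $V$ over feasible allocations that use only relays in $A$. Each such allocation has power cost at most $\sum_{k\in A}\pi_kP_k$, which is the cost of $y$. Hence $V(y)=V_A$.

There are only finitely many numbers $V_A$, and they do not depend on the prices. Once $\sum_k\pi_kP_k$ is smaller than every positive gap $V^*-V_A$, part (a) forces $V(y)=V^*$. ∎

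For Corollary 1, the function $\xi\mapsto u_\alpha(1/\xi)$ has derivative $-\xi^{\alpha-2}$, so it is decreasing and convex. Its composition with the concave function $1/R_{i,S}$ is convex in $z$, and (7) still holds. The rates lie in a compact subinterval of $(0,\infty)$. Boundedness, the Lipschitz property and positivity of the derivatives are therefore preserved, as is the ordering of the sets $S$ in (1). The proofs above use nothing else. ∎

### D. Proof of Theorem 3

In the power auction a user can obtain any $p\in[0,P)$ at cost $\pi p$. Bidding profiles correspond one-to-one to allocations with total below $P$. The NE allocations are therefore the $x\in\prod_iD_i(\pi)$ with $\sum_ix_i<P$.

For $\pi<\pi'$ we have $\min D_i(\pi)\ge\max D_i(\pi')$. Hence every demand vector has total below $P$ when $\pi>\pi_{th}$, and none does when $\pi<\pi_{th}$.

Now consider the surcharge auction with $\pi>\pi_{th}$, and put $\bar d_i=\max D_i(\pi)$. The surcharge $c(q;s)-q$ is nonnegative, is nondecreasing in $q$, and vanishes for $q\le P-s$. So no best response obtains more than $\bar d_i$: moving down to $\bar d_i$ would be strictly better.

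At an NE we thus have $\sum_ix_i\le\sum_i\bar d_i<P$, and so $b=x$. Each user can then obtain any point of $D_i(\pi)$ without a surcharge, which forces $x_i\in D_i(\pi)$. Conversely, at a profile in $\prod_iD_i(\pi)$ each user earns $\max_p[v_i(p)-\pi p]$, and no deviation earns more. ∎

### E. Proofs of Theorems 4 and 5

Normalize $P=1$. The constructions use two limiting types of user.

**Lemma 4.** *Let $\mu,\nu>0$, and let $H(p)$ be $\mu p-\nu$ or $\mu-\nu/p$. There are users indexed by $\eta\downarrow0$ such that $h/(w\eta)\to H$ and $h'/(w\eta)\to H'$ locally uniformly on $(0,1]$, and $v/(w\eta)\to H^+$ uniformly on $[0,1]$. For small $\eta$, $v$ vanishes on a fixed neighborhood of $0$.*

*Proof.* For the first type take $(\gamma,a,g)=(\eta\nu,1,2\eta\mu)$. Then
$$
h/w=\ln\Big(1+\eta\nu+\frac{\eta\mu p}{1+\eta\mu p}\Big)-2\ln(1+\eta\nu).
$$
For the second take $\gamma=1$, $a=2+4\eta\mu$ and $g=a(1+a)/(4\eta\nu)$. Then
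$$
h/w=\ln\Big(1+\eta\mu-\frac{\eta\nu}{p+4\eta\nu/a}\Big).
$$
The local limits follow from these formulas. The claims near $0$ follow because $h$ is increasing and $H$ is negative there. ∎

*Proof of Theorem 4.* Users with $h_i(1)\le0$ are never served and contribute nothing to $V^*$, so we ignore them. Put $\lambda=\pi B^2\ge\pi$. Since $s_i=B(1-x_i)$, the marginal price of user $i$ at power $u$ is
$$
\max\Big\{\pi,\ \lambda\frac{(1-x_i)^2}{(1-u)^2}\Big\}. \tag{13}
$$

A served user pays at least $\lambda x_i(1-x_i)$, so $v_i(x_i)$ is at least this large. If $x_i>\theta$, concavity and (6) also give $v_i(x_i)\ge\lambda(x_i-\theta^2)$. Using the first bound for $x_i\le\theta$ and the second otherwise, we get $v_i(x_i)\ge\lambda(1-\theta)x_i$. With $E=\sum_i(v_i(x_i)-\lambda x_i)^+$, it follows that
$$
V(x)\ge\lambda(1-\theta)+E .
$$
For a served user, concavity and (6) further give $v_i(p)\le\lambda p+(v_i(x_i)-\lambda x_i)^+$ for all $p$.

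An unserved user gains nothing by entering, so (13) gives $v_j(p)\le\lambda p/(1-p)$. For $p\le\theta$ this is at most $\lambda p/(1-\theta)$. For $\theta<p\le1$, concavity and $h_j(\theta^2)\ge0$ give
$$
h_j(p)\le h_j(\theta)\frac{p-\theta^2}{\theta-\theta^2}\le\lambda\frac{p-\theta^2}{(1-\theta)^2}\le\lambda p\,\frac{1+\theta}{1-\theta}.
$$
Summing these bounds at an efficient allocation yields
$$
V^*\le\lambda\frac{1+\theta}{1-\theta}+E .
$$
Since $E\ge0$, the stated ratio follows.

For tightness let $\theta=1/m$ with $m\ge2$ an integer. Choose $0<\nu<\theta^2$ and $0<\mu<(1-\sqrt\nu)^{-2}$. The identity
$$
\frac p{1-p}-\frac{p-\nu}{(1-\sqrt\nu)^2}=\frac{(p-\sqrt\nu)^2}{(1-p)(1-\sqrt\nu)^2}
$$
shows that $\mu(p-\nu)<p/(1-p)$ on $[0,1)$. By Lemma 4, take $m$ identical users with limit $p-\nu$ and one more user with limit $\mu(p-\nu)$. For small $\eta$, all of them satisfy the break-even assumption.

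Set $\lambda=h_1'(\theta)$ and $\pi=\lambda/4$, so that $\lambda/(w\eta)\to1$. Let the first $m$ users bid $2/m$ and the last user bid $0$. Each of the first $m$ users has $s_i\ge1$ and pays $\lambda\theta(1-\theta)$. For small $\eta$ this is less than its rate increase, because $\nu<\theta^2$. The concave function $h_i-\pi c$ is stationary at $\theta$, so the user is playing a best response. The last user would pay $\lambda p/(1-p)$ for power $p$, and for small $\eta$ it prefers to stay out.

This profile is a sincere NE with $B=2$, and
$$
\frac V{V^*}\le\frac{1-m\nu}{\mu(1-\nu)}+o(1).
$$
Letting $\mu\uparrow(1-\sqrt\nu)^{-2}$ and $\nu\uparrow\theta^2$ gives $(1-\theta)^2/(1+\theta)$. ∎

*Proof of Theorem 5.* Assume (ii). Let $b$ be a sincere NE of the surcharge auction, with allocation $x$. We construct bids for the $f$-auction with the same allocation. Each user's marginal price will be no larger than before below $x_i$, and no smaller above $x_i$. No deviation can then be profitable.

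If $B\le1$, keep the bids. Both marginal prices equal $\pi$ below $x_i$. Above $x_i$, the comparison follows from $f(t)\ge\max\{1,t^2\}$.

If $B>1$, choose $\tilde B$ with $f(\tilde B)=B^2$ and use the bids $\tilde Bx$. Put $r=(1-x_i)/(1-u)$. The new and old marginal prices at $u$ are $\pi f(\tilde Br)$ and $\pi\max\{1,B^2r^2\}$. By (ii), the first is at least the second when $r\ge1$, and at most the second when $r\le1$.

In both cases the new NE is sincere. This proves the inclusion, and (i) follows from Theorem 2(a).

Now suppose that (ii) fails, and put $\varphi(t)=f(t)/t^2$. By continuity there are $1<t_1<t_2$ with $\varphi(t_1)>\varphi(t_2)$. Let $t_0$ be the largest maximizer of $\varphi$ on $[t_1,t_2]$, and put $q=1-t_0/t_2\in(0,1)$. Since $\varphi<\varphi(t_0)$ on $(t_0,t_2]$, there is an $\varepsilon>0$ with
$$
\frac1{f(t_0)}\int_0^qf\Big(\frac{t_0}{1-u}\Big)du=\frac q{1-q}-2\varepsilon. \tag{14}
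$$
Let $\ell(p)=\mu p-\nu$ be the tangent to $p/(1-p)$ at $q$, lowered by $\varepsilon$. Then $\mu,\nu>0$, and $\ell(p)^+<p/(1-p)$ on $(0,1)$.

Fix $M>\mu+2$. By Lemma 4, take identical users 1 and 2 with limit $M-1/(4p)$, and a user 3 with limit $\ell$. Set $\pi=\kappa w\eta$, where $\kappa=1/f(t_0)<1$.

Consider the uniform limit of $N/(w\eta)$. If user 1 or user 2 has zero limiting value, this limit is at most $M+\mu<2M-1-\kappa$. Otherwise, with $Q=x_1+x_2\le1-x_3$, it is at most
$$
2M-\frac1Q-\kappa(Q+x_3)+\ell(x_3)^+\le2M-1-\kappa-\Big[\frac{x_3}{1-x_3}-\ell(x_3)^+\Big],
$$
because $-1/Q-\kappa Q$ is strictly increasing on $(0,1]$. The limit therefore has the unique maximizer $x^\circ=(\tfrac12,\tfrac12,0)$.

For small $\eta$, every maximizer of $N$ is thus close to $x^\circ$. Near $x^\circ$ we have $v_3=0$, which forces $x_3=0$. We also have $h_1',h_2'>\pi$ there, which forces $x_1+x_2=1$. Strict concavity and symmetry then show that the maximizer equals $x^\circ$.

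Suppose that $x^\circ$ is an NE allocation for arbitrarily small $\eta$. The first-order condition of user 1 is $\pi f(B)=h_1'(1/2)$. Hence $f(B)\to f(t_0)$, and so $B\to t_0$. By (14), the payoff of user 3 from buying $q$, divided by $w\eta$, tends to $\varepsilon>0$. This is a contradiction, so (i) fails.

Finally, let $f(t)=t^\alpha$ with $0<\alpha<2$. The same argument with $\kappa=0$ shows that $x^\circ$ is the only efficient allocation for small $\eta$. At an NE with this allocation, user 3 could buy $q$ for $h_1'(1/2)\int_0^q(1-u)^{-\alpha}du$. This amount does not depend on $\pi$. By (14), for a fixed small $\eta$ the deviation is profitable at every price. ∎

### F. Proofs of Theorems 6–8

*Proof of Theorem 6.* (a) By Theorem 1(a), $\Phi(b(t))$ is nondecreasing. The iterates therefore stay in a compact set. The bound on $N$ follows from Theorem 1(b) and continuity.

Put $\delta_i(b)=\max_{b_i'}\Phi(b_i',b_{-i})-\Phi(b)$. The conditional expected increase of $\Phi$ in one step is $\sum_i\delta_i(b(t))/I$. Hence
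$$
\mathbb E\sum_t\sum_i\delta_i(b(t))\le I\,[\max\Phi-\Phi(b(0))]<\infty .
$$
Almost surely, then, $\delta_i(b(t))\to0$ for every $i$. For each fixed $b_i'$ we have $\Phi(b_i',b_{-i}(t))\le\Phi(b(t))+\delta_i(b(t))$. By continuity, every limit point maximizes $\Phi$ in each user's bid. It is a sincere NE by Theorem 1(a). Compactness gives the statement about distance.

(b) By Appendix D, a best response obtains some $p\le\bar d_i$. If $p=0$, the bid is $0$. If $p>0$, the sincere bid is $p\sqrt{h_i'(p)/\pi}$, and $h_i'(\bar d_i)=\pi$. By Lemma 1, $p^2h_i'(p)$ is nondecreasing, so this bid is at most $\bar d_i$. After the first period, therefore, $b_j\le\bar d_j$ for all $j$. From then on an updating user can obtain $\bar d_i$ without a surcharge, and it bids exactly $\bar d_i$. ∎

*Proof of Theorem 7.* As the price tends to $\lambda$, limits of demands belong to $D_i(\lambda)$. Approaching from both sides gives
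$$
\sum_i\min D_i(\lambda)\le P\le\sum_i\max D_i(\lambda).
$$
Switch the indifferent users from $0$ to $d_i(\lambda)$ one at a time. Each step adds at most $\rho P$, so some selection $y$ has a total $t$ with $|t-P|\le\rho P/2$.

Put $\Lambda=\lambda P+\sum_i[v_i(y_i)-\lambda y_i]$. Each bracket is the maximum of $v_i(p)-\lambda p$, so $\Lambda\ge V^*$ and $\Lambda\ge\lambda P$.

If $y_i>0$, then $y_i<P$ and $h_i'(y_i)=\lambda$. So each $b_i(0)$ is a tangent bid at $y_i$, and Lemma 2 gives $\psi_i(b_i(0))=v_i(y_i)+\lambda y_i$. Using $e(B,P)\le B^2/P+P$ and $\pi B^2=\lambda t^2$, we obtain
$$
\Phi(b(0))\ge\Lambda-\frac{\lambda(t-P)^2}{P}-\pi P\ge\Big(1-\frac{\rho^2}4\Big)\Lambda-\pi P .
$$
Now apply Theorem 6(a) and $V\ge N$. ∎

*Proof of Theorem 8.* Each relayed SNR term is concave in $p_k$ and vanishes at $0$, which implies $p_k\partial_kh_{i,S}(p)\le w$. Tangent bids at feasible allocations therefore lie in the prescribed box $\mathcal B$. By Appendix C, $\mathcal B$ contains a global maximizer of $\Phi$.

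Each update preserves the probability measure $\mu_T$ on $\mathcal B$ with density proportional to $\exp(\Phi/T)$. With probability $I^{-I}$, the next $I$ steps update users $1,\dots,I$ in order. The resulting density is bounded below by a positive constant that does not depend on the starting point. This is Doeblin's condition, so the law of $b(t)$ converges to $\mu_T$ in total variation.

By compactness, $\Phi\le\max\Phi-\varepsilon$ on $\mathcal B\setminus O$ for some $\varepsilon>0$. By continuity, the set $G=\{b\in\mathcal B:\Phi(b)>\max\Phi-\varepsilon/2\}$ has positive volume. Therefore
$$
\mu_T(\mathcal B\setminus O)\le\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}G}\exp\Big(-\frac{\varepsilon}{2T}\Big)\longrightarrow0\quad\text{as }T\downarrow0 .
$$
The remaining claims follow from Theorems 1 and 2, since $\max\Phi=\max N$. ∎
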